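\documentclass{amsart}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\CC}{\mathbf{C}}
\newcommand{\CCxx}{\CC[\![x]\!]}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\good}{\mathcal{L}}
\newcommand{\EE}{\mathbf{E}}

\begin{document}

\title[Counting Fourier transforms in power series arithmetic]
{Counting Fourier transforms in power series arithmetic:
lower bounds and faster powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much can be saved by reusing Fourier transforms in exact power
series arithmetic to order $n$. Consider algorithms that perform $o(n)$
transforms, arbitrary linear operations on coefficients, and arbitrary
pointwise operations on transformed data. We prove that the transforms must
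have total length at least $(4-o(1))n$ for a square root or reciprocal, and at
least $(6-o(1))n$, as much as for a full product, for a truncated product or
quotient. The bound for the product is sharp. Those for the square root and
quotient are sharp when the radicand or divisor is $1$ modulo $x^m$, where
$m\to\infty$ and $m=o(n)$. We also show that, if $M(n)$ is the cost of FFT
multiplication, any constant power of any series in $1+x\CCxx$ costs
$(7/4+o(1))M(n)$, and the exponential and logarithm cost $(3/2+o(1))M(n)$.
The best published constants were $27/8$, $23/12$ and $5/3$.
\end{abstract}

\maketitle

\section{Introduction}

The fastest known algorithms for the elementary operations on power series cut
their operands into blocks, and use the Fourier transform of each block many
times. This technique was developed by Bernstein \cite{bernstein}, van der
Hoeven \cite{vdh}, Sergeev \cite{sergeev} and Harvey \cite{harvey}. Its success
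is measured against the cost $M(n)$ of multiplying two polynomials of degree
less than $n$, which takes transforms of total length $6n$. Harvey obtained
$(4/3+o(1))M(n)$ for the square root to order $n$ and $(13/9+o(1))M(n)$ for the
reciprocal. Sergeev obtained $(5/4+o(1))M(n)$ for both.

Harvey's square root algorithm spends four transforms on each block. Two of
them square the part of the root already found, and the other two divide by
the first block of the root. We ask which of these transforms are necessary.
There is no limit on how often a transform may be reused, so one might hope to
approach total length $2n$, with one transform for the input and one for the
output.

Known lower bounds do not exclude this. A product modulo $x^n$ needs $2n-1$
nonscalar multiplications \cite[Theorem 17.14]{bcs}, but block algorithms
perform a superlinear number of these, at negligible cost. The
$\Omega(n\log n)$ bounds of B\"urgisser and Lotz \cite{bl} assume bounded
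constants, and determine only the order of magnitude. Moreover, a product
modulo $x^n-\varepsilon$ needs total length only $3n$, and converges to the
product modulo $x^n$ as $\varepsilon\to0$. For integers, an approximation of a
related kind does save a quarter of the cost \cite{harvey-trunc}.

Our main result is that the cost of the first pair of transforms cannot be
avoided (Theorem \ref{thm:lower}). We work in a model, defined in Section
\ref{sec:notation}, in which linear operations on coefficients and all
pointwise operations are free, and each evaluation point receives $o(n)$
values. In this model a square root or reciprocal needs transforms of total
length $(4-o(1))n$, which corresponds to $\frac23M(n)$. A truncated product or
quotient needs $(6-o(1))n$. In particular, no reuse of transforms within the
model makes a truncated product asymptotically cheaper than a full one. These
are not lower bounds for unrestricted circuits. The proof splits the
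evaluation points at random into two sets, and shows that what one set fails
to determine forces the other to carry a complementary amount of information.
It then applies a variant of the inequality for priority encoding of Albanese,
Bl\"omer, Edmonds, Luby and Sudan \cite{pet}.

The second pair of transforms disappears when the first block is $1$. For such
inputs we therefore obtain the exact constants for the square root and the
quotient in the model (Theorem \ref{thm:exact}). For general inputs a gap
remains, and we do not improve Sergeev's $5/4$.

For the other powers $f^\alpha$, it pays to rescale the unknown so that its
first block is $1$. We combine this with evaluation at roots of unity of high
multiplicity, which makes the transforms of derivatives almost free. The
result is a running time of $(7/4+o(1))M(n)$, for every $\alpha\in\CC$ and
every $f=1\bmod x$ (Theorem \ref{thm:power}). The best published constant was
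Sergeev's $27/8$ \cite{sergeev-exp}. Rescaling also gives $(3/2+o(1))M(n)$ for
the exponential and logarithm (Theorem \ref{thm:exp}). The previous constants
were $13/6$ \cite{sergeev,harvey-exp} and then $23/12$ \cite{sergeev-exp} for
the exponential, and $5/3$, by division \cite{vdh}, for the logarithm.

\section{Notation and complexity assumptions}
\label{sec:notation}

We use the block notation of \cite{harvey}. Given a block size $m$, put
$X=x^m$ and $f=\sum_i f_{[i]}X^i$ with $\deg f_{[i]}<m$. Blocks with negative
index are zero. We write $\delta=x\,d/dx$, so that
\begin{equation}\label{eq:delta}
 (\delta f)_{[i]}=\delta(f_{[i]})+imf_{[i]}.
\end{equation}
For $i\ge1$, the block $f_{[i]}$ is recovered from $(\delta f)_{[i]}$ by $m$
multiplications by constants.

Running time is the number of ring operations in $\CC$, with arbitrary
constants allowed. Let $\FF_\ell(p)$ be the vector of values of a polynomial
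$p$ at the $\ell$th roots of unity. Let $T(\ell)$ bound the cost of this
transform and of its inverse when $\deg p<\ell$. Our upper bounds use
regularity assumptions of the usual kind \cite{harvey,sergeev-exp}. First,
$M(n)/n\to\infty$, and $M(n')/n'\sim M(n)/n$ whenever $n'=\Theta(n)$. Second,
$T(\ell)=(1/6+o(1))M(\ell)$ for $\ell$ in a set $\good$ of even integers whose
consecutive elements have ratio tending to $1$. A subscript on $O$ lists the
parameters on which the implied constant may depend.

For the lower bounds we need a definition. A \emph{transform program} is a
straight-line program with two kinds of variables, \emph{coefficients} and
\emph{values}. Each value belongs to one of finitely many \emph{points}, and
the inputs and outputs are coefficients. An instruction may
\begin{enumerate}
\item form a coefficient as an affine combination, with constant scalars, of
earlier coefficients;
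\item form a value as any polynomial in earlier values at the same point;
\item \emph{send} a coefficient to a point, where it becomes a value;
\item \emph{read} a value from a point, making it a coefficient.
\end{enumerate}
The \emph{weight} of the program is the number of instructions of types (3)
and (4). Its \emph{width} is the largest number of coefficients sent to any
one point.

A forward or inverse Fourier transform of length $\ell$ is a linear map
together with $\ell$ sends or reads, one at each root of unity. The same holds
for twisted and truncated transforms. Thus the weight is the total length of
the transforms, and the width is at most their number. There is no restriction
on block sizes, on the number of rounds, or on which operands are mixed in a
transform. Pointwise formulas that couple boundedly many roots, such as
$\omega$ and $-\omega$, are covered by merging these roots into one point.
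Some restriction on the width is necessary, since otherwise the whole input
could be sent to a single point.

Our lower bounds hold even when the first $o(n)$ input coefficients are fixed.
Everything computed from those coefficients alone, by whatever method, is then
a constant. With this understanding, the block algorithms of
\cite{harvey,harvey-exp,sergeev-exp}, the usual FFT-based Newton iterations,
and the algorithms below are all transform programs of width $o(n)$.

\section{Random sets of evaluation points}
\label{sec:random}

Let $A=\CC[x]/(x^N)$ and $V=A^e$, where $e\in\{1,2\}$. Define a symmetric
$A$-bilinear map $\beta\colon V\times V\to A$ by
\[
 \beta(a,a')=aa'\quad(e=1),\qquad
 \beta((a,b),(a',b'))=ab'+a'b\quad(e=2).
\]
This section proves the following statement.

\begin{prop}\label{prop:lower}
Suppose that a transform program of width $o(N)$ computes a polynomial map
$V\to A$ whose homogeneous part of degree two is a nonzero scalar multiple of
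$v\mapsto\beta(v,v)$. Then its weight is at least $(2e+2-o(1))N$.
\end{prop}

Let $\langle v,v'\rangle$ be the coefficient of $x^{N-1}$ in $\beta(v,v')$.
This pairing is nondegenerate, and we use it to identify $V$ with its dual.
For $0\le t\le N$ put $A_t=x^{N-t}A$ and $V_t=x^{N-t}V$. Then $\dim A_t=t$,
$\dim V_t=et$ and $V_t^\perp=x^tV$. Thus $V_t$ consists of the linear forms
that depend only on the first $t$ coefficients of each operand. All dimensions
are over $\CC$.

\begin{lem}\label{lem:split}
For a program as in Proposition \ref{prop:lower}, there are subspaces
$U_j\subseteq V$ and $W_j\subseteq A$, indexed by the points, such that
\[ \beta\in\sum_j U_j\otimes U_j\otimes W_j. \]
Here $\dim U_j$ is at most the number of sends to $j$, and $\dim W_j$ is at
most the number of reads from $j$.
\end{lem}
\begin{proof}
Each variable $z$ is a polynomial function on $V$; let $z^{(i)}$ be its
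homogeneous part of degree $i$. Let $U_j$ be spanned by the forms $z^{(1)}$,
for $z$ sent to $j$. A value $y$ read from $j$ is a polynomial in coefficients
$z_1,\dots,z_s$ sent to $j$ earlier. Expanding this polynomial about
$(z_1^{(0)},\dots,z_s^{(0)})$ gives
\[ y^{(2)}=\lambda_1z_1^{(2)}+\dots+\lambda_sz_s^{(2)}+Q_y, \]
where $\lambda_i\in\CC$ and $Q_y$ is a quadratic form in elements of $U_j$. By
induction along the program, the quadratic part of every coefficient is a
linear combination of the $Q_y$. Hence $\beta(v,v)=\sum_yQ_y(v)w_y$ for
certain $w_y\in A$. Let $W_j$ be spanned by the $w_y$ with $y$ read from $j$,
and polarize.
\end{proof}

For a set $S$ of points, write $\bar S$ for its complement,
$U_S=\sum_{j\in S}U_j$ and $W_S=\sum_{j\in S}W_j$. Let $\tau(S)$ be the
largest $t\le N$ with $V_t\subseteq U_S$. This function is nondecreasing in
$S$.

\begin{lem}\label{lem:complement}
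If $\tau(S)=t$, then $W_{\bar S}$ contains $A_{N-t}$, and $U_{\bar S}$
contains a cyclic $A$-submodule of $V$ of dimension $N-t$. In particular,
$\tau(S)=N$ when $\bar S$ is empty.
\end{lem}
\begin{proof}
We may assume $t<N$. Then $U_S^\perp$ lies in $x^tV$ but not in $x^{t+1}V$, so
we may choose $v\in U_S^\perp$ of valuation exactly $t$. The terms with
$j\in S$ in Lemma \ref{lem:split} vanish at $v$, so the linear map
$\beta(v,\cdot)$ lies in $U_{\bar S}\otimes W_{\bar S}$. Its image
$x^tA=A_{N-t}$ therefore lies in $W_{\bar S}$. For $c\in A$, the form
$\langle cv,\cdot\rangle$ is the composite of $\beta(v,\cdot)$ with a linear
form on $A$, so $cv\in U_{\bar S}$. Finally, $\dim Av=N-t$.
\end{proof}

Fix an integer $K\ge2$. For $0\le k\le K$, let $S_k$ be a random set that
contains each point independently with probability $k/K$. These sets can be
coupled so as to increase with $k$. For a sequence $d=(d_0,\dots,d_K)$ with
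$d_0=0$, put
\[
 \Psi(d)=\sum_{k=1}^K\frac Kk(d_k-d_{k-1})
        =d_K+\sum_{k=1}^{K-1}\frac{K}{k(k+1)}\,d_k .
\]
This is linear, and increasing in each of $d_1,\dots,d_K$. For subspaces $L$
and $Y$, write $\dim(L\mid Y)=\dim(L+Y)-\dim Y$. This is subadditive in $L$
and nonincreasing in $Y$.

The next lemma says that information which is available from a fraction $k/K$
of the points must be stored $K/k$ times over. It is an approximate version,
for subspaces, of the inequality of \cite{pet}, and the proof follows the same
telescoping idea.

\begin{lem}\label{lem:pet}
Let $Y_j$, indexed by the points, and $L_1,\dots,L_K$ be subspaces of a
finite-dimensional space. Put $Y_S=\sum_{j\in S}Y_j$ and $d_k=\dim L_k$. If
$\EE\dim(L_k\mid Y_{S_k})\le\varepsilon$ for $1\le k\le K$, then
\[ \sum_j\dim Y_j\ge\Psi(d)-K^2\varepsilon. \]
\end{lem}
\begin{proof}
Order the points. For a subspace $L$ and $k\ge1$, define
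\[
 \rho(L,k)=\frac Kk\,\EE\dim(Y_{S_k}\mid L)
 =\sum_j\EE\dim\bigl(Y_j\mid L+Y_{\{i\in S_k\,:\,i<j\}}\bigr).
\]
The equality follows by adding the points of $S_k$ one at a time, since the
event $j\in S_k$ has probability $k/K$ and is independent of the earlier
points. It shows that $\rho(L,k)$ is nonincreasing in $k$ and is at most
$\sum_j\dim Y_j$.

Put $L'_k=L_1+\dots+L_k$, with $L'_0=0$, and $d'_k=\dim L'_k\ge d_k$. Then
$\EE\dim(L'_k\mid Y_{S_k})\le k\varepsilon$, and so
\begin{align*}
 \rho(L'_{k-1},k)-\rho(L'_k,k)
 &=\frac Kk\bigl(d'_k-d'_{k-1}-\EE\dim(L'_k\mid L'_{k-1}+Y_{S_k})\bigr)\\
 &\ge\frac Kk(d'_k-d'_{k-1})-K\varepsilon.
\end{align*}
Sum over $k$, using $\rho(L'_k,k)\ge\rho(L'_k,k+1)$ for $k<K$ and
$\rho(L'_K,K)\ge0$. We obtain
$\rho(0,1)\ge\Psi(d')-K^2\varepsilon\ge\Psi(d)-K^2\varepsilon$.
\end{proof}

\begin{lem}\label{lem:harmonic}
Let $d$ and $d'$ be nondecreasing integer sequences with $d_0=d'_0=0$ and
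$d_K=d'_K=N$. If $d_k+d'_{K+1-k}\ge N$ for $1\le k\le K$, then
\[ \Psi(d)+\Psi(d')\ge 4NK/(K+2). \]
\end{lem}
\begin{proof}
For $1\le i\le N$, let $\kappa(i)$ be the least $k$ with $d_k\ge i$, so that
$\Psi(d)=\sum_iK/\kappa(i)$. Define $\kappa'$ from $d'$ in the same way. We
claim that
\[ \kappa(i)+\kappa'(N+1-i)\le K+2. \]
This is clear if $\kappa(i)=1$. Otherwise $k=\kappa(i)-1$ satisfies
$d_k\le i-1$, so $d'_{K+1-k}\ge N+1-i$, which gives the claim. Now apply
$1/a+1/b\ge4/(a+b)$ and sum over $i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $B=o(N)$ be the width and $\Lambda$ the weight, so that
$\Lambda\ge\sum_j\dim U_j+\sum_j\dim W_j$. We may assume that $\Lambda\le6N$.
Fix $\eta$ with $0<\eta<1/(4K)$, and put
\[ \varepsilon=\sqrt{6BN/\eta}+6K\eta N. \]
Let $t_k$ be the largest integer with $\Pr(\tau(S_k)\ge t_k)\ge\eta$, and let
$c_k=N-t_{K-k}$. Both sequences are nondecreasing and run from $0$ to $N$. By
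definition,
\begin{equation}\label{eq:quantile}
 \Pr(\tau(S_k)>t_k)<\eta.
\end{equation}

\emph{Step 1: the values read.}
The set $\bar S_k$ is distributed as $S_{K-k}$. By \eqref{eq:quantile} and
Lemma \ref{lem:complement}, the following holds with probability greater than
$1-\eta$:
\begin{equation}\label{eq:typical}
 A_{c_k}\subseteq W_{S_k},\quad\text{and $U_{S_k}$ contains a cyclic submodule
 of dimension $c_k$.}
\end{equation}
(A cyclic module has cyclic submodules of every smaller dimension.) Hence
$\EE\dim(A_{c_k}\mid W_{S_k})\le\eta N\le\varepsilon$, and Lemma \ref{lem:pet}
gives
\begin{equation}\label{eq:W}
 \sum_j\dim W_j\ge\Psi(c)-K^2\varepsilon.
\end{equation}

\emph{Step 2: the values sent.}
Let $D=\dim(V_{t_k}\mid U_{S_k})$. Inserting or deleting the point $j$ changes
$D$ by at most $\dim U_j$. By the Efron--Stein inequality, the variance of a
function of independent variables is at most the sum of the squares of such
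bounds \cite[Corollary 3.2]{blm}. Since $D=0$ with probability at least
$\eta$, we get
\[ \eta(\EE D)^2\le\operatorname{Var}D\le\sum_j(\dim U_j)^2\le6BN. \]
Thus
\begin{equation}\label{eq:conc}
 \EE\dim(V_{t_k}\mid U_{S_k})\le\sqrt{6BN/\eta}.
\end{equation}
For $e=1$, Lemma \ref{lem:pet} now gives
\begin{equation}\label{eq:U1}
 \sum_j\dim U_j\ge\Psi(t)-K^2\varepsilon.
\end{equation}

\emph{Step 3: two operands.}
Let $e=2$. Put $b_0=0$ and $b_k=\max(t_k,c_{k-1})$ for $k\ge1$. We shall find
subspaces $L_k\subseteq V$ with
\begin{equation}\label{eq:L}
 \dim L_k=t_k+b_k,\qquad \EE\dim(L_k\mid U_{S_k})\le\varepsilon.
\end{equation}
If $c_{k-1}\le t_k$, take $L_k=V_{t_k}$. Otherwise $2\le k<K$, and we
abbreviate $\mu=t_k$ and $\nu=c_{k-1}$, so that $\mu<\nu$. The difficulty is
that a transform may mix the two operands, so the cyclic module in
\eqref{eq:typical} may depend on the random set. We show that it is almost
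always the same modulo $V_\mu$.

Call a set $S$ \emph{good} if $U_S$ contains a cyclic submodule of dimension
$\nu$. For each good $S$ fix such a submodule $C(S)$, and give $S$ the
\emph{label} $x^\mu C(S)$, a module of dimension $\nu-\mu$. Give all other
sets the label $*$. Draw $S_k$, and obtain $S$ and $S'$ from it by two
independent thinnings, each of which keeps a point with probability $1-1/k$.
Both $S$ and $S'$ are distributed as $S_{k-1}$. By \eqref{eq:quantile} and
\eqref{eq:typical}, with probability at least $1-3\eta$ both are good and
$\tau(S_k)\le\mu$.

In that event their labels agree. Indeed, let $H=C(S)+C(S')$, which lies in
$U_{S_k}$. By the Smith normal form, $V$ has an $A$-basis $v_1,v_2$ with
$H=A_{h_1}v_1\oplus A_{h_2}v_2$ and $h_1\ge h_2$. Since $V_{h_2}\subseteq H$,
we have $h_2\le\mu$. Since $x^\nu H=0$, we have $h_1\le\nu$. Thus $x^\mu H$
has dimension at most $\nu-\mu$. It contains both labels, so it equals both.

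Next we show that one label predominates. Put $\theta=(k-1)/K$. The indicators
of $j\in S$ and $j\in S'$ have correlation
\[ \gamma=\frac{1-1/k-\theta}{1-\theta},\qquad 0\le\gamma\le1-1/K, \]
and these pairs of indicators are independent for different $j$. The functions
\[
 \chi_I(S)=\prod_{j\in I}\frac{1_{j\in S}-\theta}{\sqrt{\theta(1-\theta)}}
\]
form an orthonormal basis of the functions of $S$, and
$\EE\chi_I(S)\chi_{I'}(S')$ is $\gamma^{|I|}$ if $I=I'$ and zero otherwise.
Expand in this basis the indicator of a label that has probability $p$. It
follows that $S$ and $S'$ both receive this label with probability at most
$p^2+\gamma(p-p^2)$. Summing over the labels gives
\[ 1-3\eta\le\gamma+(1-\gamma)p_{\max}, \]
where $p_{\max}$ is the probability of the most likely label $Z$. Hence
$p_{\max}\ge1-3K\eta$. This exceeds $\eta$, so $Z\ne*$.

Let $L_k=\{v\in V:x^\mu v\in Z\}$. The kernel of $x^\mu$ on $V$ is $V_\mu$, so
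$L_k=C(S)+V_\mu$ whenever $S$ has label $Z$, and
$\dim L_k=(\nu-\mu)+2\mu=t_k+b_k$. When $S$ has label $Z$ we have
$\dim(L_k\mid U_{S_k})\le\dim(V_\mu\mid U_{S_k})$, and otherwise the left side
is at most $2N$. Together with \eqref{eq:conc}, this proves \eqref{eq:L}.
Lemma \ref{lem:pet} now gives
\begin{equation}\label{eq:U2}
 \sum_j\dim U_j\ge\Psi(t)+\Psi(b)-K^2\varepsilon.
\end{equation}

\emph{Step 4: conclusion.}
For $1\le k\le K$ we have
\[
 t_k+c_{K+1-k}=N+t_k-t_{k-1}\ge N,\qquad
 b_k+b_{K+1-k}\ge c_{k-1}+t_{K+1-k}=N.
\]
Lemma \ref{lem:harmonic} gives $\Psi(t)+\Psi(c)\ge4NK/(K+2)$ and
$\Psi(b)\ge2NK/(K+2)$. Adding \eqref{eq:W} to \eqref{eq:U1} or \eqref{eq:U2},
we find that
\[
 \frac\Lambda N\ge(2e+2)\frac K{K+2}-2K^2\sqrt{\frac{6B}{\eta N}}-12K^3\eta.
\]
Let $N\to\infty$, then $\eta\to0$, and then $K\to\infty$.
\end{proof}

\section{Square root, product and quotient}

\begin{thm}\label{thm:lower}
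Let $1\le m=o(n)$ and $\alpha\in\CC\setminus\{0,1\}$. Consider transform
programs of width $o(n)$, which need only be correct for inputs
$f=1\bmod x^m$ and $u=0\bmod x^m$.
\begin{enumerate}
\item[(a)] Computing any one of $f^\alpha$, $\log f$ and $\exp u$ modulo $x^n$
requires weight at least $(4-o(1))n$.
\item[(b)] Computing $uf$ or $u/f$ modulo $x^n$ requires weight at least
$(6-o(1))n$.
\end{enumerate}
\end{thm}
\begin{proof}
Put $N=n-2m$. Substitute $f=1+x^ma$ and $u=x^mb$, where $\deg a,\deg b<N$, and
keep only the output coefficients of $x^{2m},\dots,x^{n-1}$. This increases
neither the weight nor the width. In the five cases, the quadratic parts of
the resulting maps are
\[
 \tbinom\alpha2a^2,\qquad -\tfrac12a^2,\qquad \tfrac12b^2,\qquad ab,\qquad -ab
 \pmod{x^N}.
\]
Apply Proposition \ref{prop:lower}, with $e=1$ in the first three cases and
$e=2$ in the last two.
\end{proof}

Ordinary FFT multiplication and squaring have weights $6n$ and $4n$, so the
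bounds for $uf$ and $f^2$ are attained, with no condition on the input. The
next theorem gives two more cases of equality.

\begin{thm}\label{thm:exact}
Let $m\to\infty$ and $m=o(n)$, and restrict the input to $f=1\bmod x^m$, with
$u$ arbitrary. Among transform programs of width $o(n)$, the optimal weight is
$(4+o(1))n$ for $f^{1/2}\bmod x^n$ and $(6+o(1))n$ for $u/f\bmod x^n$.
\end{thm}
\begin{proof}
Only the upper bounds remain. We use the square root algorithm of
\cite{harvey} and the division algorithm of \cite{vdh}, omitting the division
by the first block. Let $r=\lceil n/m\rceil$, $g=f^{1/2}$ and $q=u/f$. Then
$g_{[0]}=1$ and $q_{[0]}=u_{[0]}$. Comparing blocks in $g^2=f$ and $fq=u$
gives, for $k\ge1$,
\begin{align*}
 2g_{[k]}&=f_{[k]}-(E_k)_{[0]}-(E_{k-1})_{[1]},
   &E_k&=\sum_{i=1}^{k-1}g_{[i]}g_{[k-i]},\\
 q_{[k]}&=u_{[k]}-(E'_k)_{[0]}-(E'_{k-1})_{[1]},
   &E'_k&=\sum_{i=1}^{k}f_{[i]}q_{[k-i]},
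\end{align*}
where $E_0=E'_0=0$. The polynomials $E_k$ and $E'_k$ have degree less than
$2m$ and involve only earlier blocks of $g$ and $q$. A step of the square root
thus takes one inverse transform of length $2m$, for $E_k$, and one forward
transform, for $g_{[k]}$. The quotient also needs $\FF_{2m}(f_{[k]})$. The
weights are at most $4rm$ and $6rm$, and the width is at most $2r=o(n)$.
\end{proof}

\begin{rem}
Outside the transforms these algorithms take $O(r^2m)$ operations. If $n/m$
grows slowly enough, we may decrease $m$ slightly so that $2m\in\good$, and
the running times are $(2/3+o(1))M(n)$ and $(1+o(1))M(n)$.
\end{rem}

\begin{rem}
The proof of Theorem \ref{thm:lower} sees only quadratic terms, so it cannot
distinguish the reciprocal from the square root. For the inputs of Theorem
\ref{thm:exact}, the optimal weight of the reciprocal lies between $(4-o(1))n$
and $(6+o(1))n$. We do not know its value.
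\end{rem}

\section{Arbitrary powers}

The series $g=f^\alpha$ satisfies $f\,\delta g=\alpha g\,\delta f$. Comparing
coefficients gives the classical recurrence for $g$ \cite[\S4.7]{knuth}, which
we shall apply to blocks. There are two obstacles: the first block of $f$
couples each unknown block to itself, and four series must apparently be
transformed.

Hermite interpolation removes the second obstacle. For a polynomial $p$, put
\[
 \JJ_d(p)=\bigl(\FF_\ell(p),\FF_\ell(\delta p),\dots,
 \FF_\ell(\delta^{d-1}p)\bigr).
\]
We call this a \emph{jet} of $p$. It serves in place of a transform of length
$d\ell$, with the advantage that $\JJ_{d+1}(p)$ contains both $\JJ_d(p)$ and
$\JJ_d(\delta p)$.

\begin{lem}\label{lem:jet}
If $\deg p<d\ell$, we may pass from $p$ to $\JJ_d(p)$, or back, in time
$dT(\ell)+O_d(\ell)$. For any polynomials $p$ and $q$, we may compute
$\JJ_d(pq)$ from $\JJ_d(p)$ and $\JJ_d(q)$ by $O_d(\ell)$ pointwise
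operations.
\end{lem}
\begin{proof}
In the forward direction, reduce each $\delta^\nu p$ modulo $x^\ell-1$ and
transform it. Conversely, if $p=\sum_ip_ix^i$, then $d$ inverse transforms
yield the sums
\[
 \sum_{s=0}^{d-1}(i+s\ell)^\nu p_{i+s\ell}\qquad(0\le i<\ell,\ 0\le\nu<d).
\]
For each $i$ this is a Vandermonde system of size $d$ with distinct constant
nodes. The last assertion follows from Leibniz's rule.
\end{proof}

To remove the first obstacle we rescale, in the manner of classical argument
reduction. Let $v=f^\alpha\bmod X$ and $w=(fv)^{-1}\bmod X$, and write $g=vG$,
so that $G=1\bmod X$. The exponential algorithms of \cite{vdh,sergeev-exp}
make a similar substitution and undo it at every step. We keep $G$ as the
unknown until the end. Put $p=wv$ and $q=w\,\delta v$, which have degree less
than $2m$. After multiplication by $w$, the differential equation becomes
\begin{equation}\label{eq:ode}
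 P\,\delta G+QG=0,\qquad P=pf,\qquad Q=qf-\alpha p\,\delta f.
\end{equation}
Here $P=1\bmod X$. Also $Q=0\bmod X$, because $v$ satisfies the original
equation modulo $X$. We never compute all the coefficients of $P$ and $Q$.
Instead we write $P=\sum_iP_iX^i$ and $Q=\sum_iQ_iX^i$, where
\begin{equation}\label{eq:PQ}
\begin{aligned}
 P_i&=p_{[0]}f_{[i]}+p_{[1]}f_{[i-1]},\\
 Q_i&=q_{[0]}f_{[i]}+q_{[1]}f_{[i-1]}
   -\alpha\bigl(p_{[0]}(\delta f)_{[i]}+p_{[1]}(\delta f)_{[i-1]}\bigr)
\end{aligned}
\end{equation}
have degree less than $2m$. We propagate just one carry, putting
\begin{equation}\label{eq:carry}
 \tilde P_1=P_1+(P_0-1)/X,\qquad \tilde Q_1=Q_1+Q_0/X,
\end{equation}
and $\tilde P_i=P_i$, $\tilde Q_i=Q_i$ for $i\ge2$.

Algorithm \ref{algo:power} uses block size $m=R\ell$. It borrows two devices
from Sergeev \cite{sergeev,sergeev-exp}: products of three blocks are formed
with no intermediate inverse transform, and a factor in a product of two is
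cut into blocks of double length.

\begin{algorithm}
\DontPrintSemicolon
\KwIn{$R\ge1$, $m=R\ell$, an even $r\ge2$, and $\alpha\in\CC$\newline
$f\in\CCxx$ with $f=1\bmod x$\newline
$v=f^\alpha\bmod X$ and $w=(fv)^{-1}\bmod X$}
\KwOut{$f^\alpha\bmod X^r$}
Compute $p$, $q$, $P_0$ and $Q_0$\nllabel{line:short}\;
Compute $\JJ_{3R}$ of $v$, $p_{[0]}$, $p_{[1]}$, $q_{[0]}$, $q_{[1]}$,
 $(P_0-1)/X$ and $Q_0/X$\nllabel{line:shortjets}\;
Compute $\JJ_{3R+1}(f_{[i]})$ for $0\le i<r$\nllabel{line:f}\;
Form $\JJ_{3R}(\tilde P_i)$ and $\JJ_{3R}(\tilde Q_i)$ pointwise for
 $1\le i<r$\nllabel{line:PQ}\;
$G_{[0]}\leftarrow1$; compute $\JJ_{3R+1}(G_{[0]})$\nllabel{line:G0}\;
\For{$1\le k<r$}{
 Recover $E_k=\sum_{i=1}^k\bigl(\tilde P_i(\delta G)_{[k-i]}
   +\tilde Q_iG_{[k-i]}\bigr)$ from $\JJ_{3R}(E_k)$\nllabel{line:E}\;
 $(\delta G)_{[k]}\leftarrow-(E_k)_{[0]}-(E_{k-1})_{[1]}-(E_{k-2})_{[2]}$,
   where $E_0=E_{-1}=0$\nllabel{line:solve}\;
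 Deduce $G_{[k]}$, and compute $\JJ_{3R+1}(G_{[k]})$\nllabel{line:G}\;
}
\For{$0\le k<r/2$}{
 Recover $H_k=v\,(G_{[2k]}+XG_{[2k+1]})$ from
 $\JJ_{3R}(H_k)$\nllabel{line:H}\;
}
\Return{$\sum_kH_kX^{2k}\bmod X^r$}
\caption{Constant power}
\label{algo:power}
\end{algorithm}

\begin{prop}\label{prop:power}
Algorithm \ref{algo:power} returns $f^\alpha\bmod X^r$, in time at most
\[
 \bigl((\tfrac{21}2R+2)r+18R\bigr)T(\ell)+O(M(m))+O_{r,R}(\ell).
\]
\end{prop}
\begin{proof}
We have $P_0=P=1\bmod X$ and $Q_0=Q=0\bmod X$, so the divisions in
\eqref{eq:carry} are exact. Thus $P=1+\sum_{i\ge1}\tilde P_iX^i$ and
$Q=\sum_{i\ge1}\tilde Q_iX^i$, where $\tilde P_i$ and $\tilde Q_i$ have degree
less than $2m$. Equation \eqref{eq:ode} now reads
\[ \delta G=-\sum_{k\ge1}E_kX^k,\qquad \deg E_k<3m=3R\ell. \]
Its $k$th block is line \ref{line:solve}. Since $E_k$ involves only
$G_{[0]},\dots,G_{[k-1]}$, each block of $G$ is correct by induction. The
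$H_k$ also have degree less than $3m$, and the returned sum is $vG\bmod X^r$.

By \eqref{eq:delta}, the jets $\JJ_{3R}((\delta f)_{[i]})$ and
$\JJ_{3R}((\delta G)_{[i]})$ are obtained pointwise from
$\JJ_{3R+1}(f_{[i]})$ and $\JJ_{3R+1}(G_{[i]})$. The jet of $X$ is a constant.
By Lemma \ref{lem:jet}, the jets needed in lines \ref{line:PQ}, \ref{line:E}
and \ref{line:H} therefore cost only $O_{r,R}(\ell)$ operations. Line
\ref{line:short} costs $O(M(m))$. The number of transforms of length $\ell$ is
$21R$ in line \ref{line:shortjets}, $(3R+1)r$ in line \ref{line:f}, $(3R+1)r$
in lines \ref{line:G0} and \ref{line:G} together, $3R(r-1)$ in line
\ref{line:E}, and $3Rr/2$ in line \ref{line:H}.
\end{proof}

\begin{thm}\label{thm:power}
Under the assumptions on $M$ and $T$ in Section \ref{sec:notation}, for every
$\alpha\in\CC$ and $f\in1+x\CCxx$ we may compute $f^\alpha\bmod x^n$ in time
$(7/4+o(1))M(n)$.
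\end{thm}
\begin{proof}
Fix $R$ and an even $r$, and take the least $\ell\in\good$ with $rR\ell\ge n$.
As $n\to\infty$ we have $T(\ell)\sim M(n)/(6rR)$ and $M(m)\sim M(n)/r$. The
polynomials $v$ and $w$ cost $O(M(m))$ by Newton iteration \cite{brent}. By
Proposition \ref{prop:power}, the total time is at most
\[ \Bigl(\frac74+\frac1{3R}+O\Bigl(\frac1r\Bigr)+o(1)\Bigr)M(n), \]
with an absolute constant in the $O$ term. Now let $R$ and $r$ tend to
infinity sufficiently slowly with $n$.
\end{proof}

\section{Exponential and logarithm}

For these functions, rescaling by a polynomial $v$ changes the logarithmic
derivative by the rational function $\delta v/v$. We first show that such a
function can be expanded for the price of about one transform. Extending a
linear recurrence by one product per segment is standard \cite{shoup}. We
arrange the segments in baby steps and giant steps, so that the forward
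transforms become negligible. In this section $m=\ell\in\good$ and $r=s^3$,
where $s$ is fixed while $m\to\infty$.

\begin{lem}\label{lem:rational}
Let $a,v\in\CC[x]$ have degree less than $m$, with $v(0)=1$. Then
$a/v\bmod X^r$ may be computed in time $(1/6+O(1/s)+o(1))M(rm)$.
\end{lem}
\begin{proof}
Put $L=sm$ and $h=1/v=\sum_th_tx^t$, with $h_t=0$ for $t<0$. Compute
$h\bmod x^{sL}$ in time $O(M(s^2m))$. Define polynomials $a_0=a$ and
\[
 a_{i+1}=\bigl(a_i-v\,(a_ih\bmod x^{sL})\bigr)/x^{sL}\qquad(0\le i<s-1).
\]
By induction $\deg a_i<m$, and the coefficient of $x^{isL+t}$ in $a/v$ is that
of $x^t$ in $a_ih$, for every $t\ge0$. To find $a_{i+1}$ we need only the top
$m$ coefficients of $a_ih\bmod x^{sL}$, and these involve at most $2m$
coefficients of $h$. Hence all the $a_i$ cost $O(sM(m))$.

For $0\le j<s$, put $b_j=\sum_{0\le t<L+m}h_{jL-m+t}x^t$. For $0\le i,j<s$ and
$0\le t<L$, the coefficient of $x^{(is+j)L+t}$ in $a/v$ is that of $x^{m+t}$
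in $a_ib_j$. These indices cover all $s^2L=rm$ coefficients. As
$\deg a_ib_j<(s+2)m$, it suffices to compute $\JJ_{s+2}$ of the $2s$ factors
and to recover the $s^2$ products. By Lemma \ref{lem:jet} this takes time
$(s^2+2s)(s+2)T(m)+O_s(m)$. The claim follows from $T(m)\sim M(rm)/(6s^3)$.
\end{proof}

\begin{thm}\label{thm:exp}
Under the assumptions on $M$ and $T$ in Section \ref{sec:notation}, each of
$\exp u\bmod x^n$, for $u\in x\CCxx$, and $\log f\bmod x^n$, for
$f\in1+x\CCxx$, may be computed in time $(3/2+o(1))M(n)$.
\end{thm}
\begin{proof}
Take the least $m\in\good$ with $rm\ge n$. We measure time in units of
$rT(m)\sim M(n)/6$, omitting errors of $O(1/s)+o(1)$ units. Computations of
cost $O(M(m))$ or $O_s(m)$ may thus be ignored.

For the exponential, let $v=\exp u\bmod X$ and $\exp u=vG$. Then $G_{[0]}=1$
and $\delta G=DG$, where $D=\delta u-\delta v/v$ is zero modulo $X$. By Lemma
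\ref{lem:rational}, $D\bmod X^r$ costs one unit. For $k\ge1$,
\[
 (\delta G)_{[k]}=(E_k)_{[0]}+(E_{k-1})_{[1]},\qquad
 E_k=\sum_{i=1}^kD_{[i]}G_{[k-i]},
\]
where $E_0=0$ and $\deg E_k<2m$. This determines the blocks of $G$ in turn.
Computing the $\JJ_2(D_{[k]})$, computing the $\JJ_2(G_{[k]})$ and recovering
the $E_k$ cost two units each. Recovering the products $vG_{[k]}$ from their
jets costs two more. The total is nine units.

For the logarithm, let $v=f^{-1}\bmod X$ and $F=vf$, so that
\[ \delta\log f=\delta F/F-\delta v/v. \]
To compute $F\bmod X^r$, cut $f$ into $s^2$ pieces of length $sm$, and
multiply each by $v$ using $\JJ_{s+1}$. This takes $(2s^2+1)(s+1)$ transforms,
or two units. Since $F=1\bmod X$, the quotient $\delta F/F$ costs six units by
the recurrence in the proof of Theorem \ref{thm:exact}, with $\JJ_2$ in place
of $\FF_{2m}$. Finally, $\delta v/v$ costs one unit by Lemma
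\ref{lem:rational}. The total is again nine units.

In both cases the time is $(3/2+O(1/s)+o(1))M(n)$. Let $s$ tend to infinity
sufficiently slowly with $n$.
\end{proof}

\end{document}
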